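# From Shortlists to Exact Root Causes in Unknown Cyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider outliers that spread through a linear structural equation model whose graph is unknown and may contain cycles. Earlier work confines the root causes to a shortlist that also contains some of their parents. We determine the shortest list possible in that generality. We then show that the ambiguity disappears under damped feedback, meaning that the matrix of absolute coefficients has spectral radius below one. For at most $k$ root causes and at most $b$ two-cycles, exactly $\min(k,b+1)$ anomalous samples with generic perturbations are needed to identify the root causes. In particular, one sample identifies a single root cause in any graph, in closed form, and any number of root causes in graphs without two-cycles. We also quantify how strong the perturbations must be.

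## 1 INTRODUCTION

When a service fails or a gene is dysregulated, many measurements become anomalous at once. Root cause analysis (RCA) asks which of them were perturbed directly. Feedback makes this harder, because the anomaly returns to its origin and every node on a loop is both upstream and downstream of the others.

Methods that do not require the causal graph come in two kinds. The first compares distributions across environments and needs many anomalous observations. For example, Rothenhäusler et al. (2015) handle cycles using covariance matrices from at least three environments, provided all cycle products are below one in absolute value. The second kind uses one or a few anomalous samples and mostly assumes acyclicity. Orchard et al. (2025) treat polytrees. Li et al. (2025) identify a single root cause in a linear acyclic model by searching over Cholesky decompositions. Guo et al. (2026) identify several root causes as the sparsest explanation among Markov equivalent acyclic graphs.

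Closest to our work, Schkoda and Janzing (2026) allow cycles and use one anomalous sample. Their Theorem 3.2 gives, for generic parameters, a list that contains the set $\mathcal R$ of root causes and is contained in
$$\mathcal R\cup\big(\operatorname{pa}(\mathcal R)\cap\operatorname{de}(\mathcal R)\big).\tag{1}$$
This set can contain every node, even for a single root cause.

We improve this result in three steps.

1. Under the same assumptions, we shorten (1) to a list that no method can shorten further (Theorem 3.2).
2. Under damped feedback, we recover $\mathcal R$ itself and determine the exact number of anomalous samples required. This is our main result (Theorems 3.4 and 3.6). It needs neither generic edge weights nor non-Gaussian noise.
3. We give error guarantees for noisy samples. With as many samples as root causes, perturbations of polynomial strength suffice. With one sample, several root causes and no two-cycles, the worst-case threshold on $p$ nodes is $2^{(1/2+o(1))p^2}$ (Theorems 4.1 and 4.2).

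## 2 NOTATION AND MODEL

We use the model of Schkoda and Janzing (2026), with $n\ge1$ anomalous samples:
$$X=AX+N,\qquad \tilde X^{(j)}=A\tilde X^{(j)}+N^{(j)}+\Delta^{(j)},\quad j=1,\dots,n.$$
The matrix $A\in\mathbb R^{p\times p}$ has zero diagonal, and $B=I-A$ is invertible. The noise $N$ is centered with positive diagonal covariance $D$, and the $N^{(j)}$ are independent copies of it.

We collect the anomalous samples and their perturbations in $p\times n$ matrices $\tilde X$ and $\Delta$. The root causes $\mathcal R\neq\emptyset$ index the non-zero rows of $\Delta$. Thus the samples share their root causes, while the strengths may vary between samples.

The graph $\mathcal G$ has an edge $j\to i$ when $a_{ij}\ne0$. We write pa, ch, an and de for parents, children, ancestors and descendants, counting each node among its own ancestors. A *two-cycle* is a pair $i\rightleftarrows j$. A *tournament* has exactly one edge between any two nodes. For $S\subseteq[p]$, let $\mathbb R^S$ be the vectors supported on $S$, and let $I_S$ be the coordinate projection onto them.

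With $Q=D^{-1/2}B$, the covariance, precision and anomalous means are
$$\Sigma=B^{-1}DB^{-T},\qquad \Theta=\Sigma^{-1}=Q^TQ,\qquad M=B^{-1}\Delta .$$
For $n=1$ we write $\mu$ for $M$. Primed symbols refer to a competing model $(A',D')$.

In Section 3, a *rule* is any function of $(\Sigma,M)$. For Gaussian noise this pair determines the distribution of all data, so our impossibility results apply to every method. Section 4 replaces $M$ by the observed $\tilde X$. A property holds *generically* if it fails only on a Lebesgue null set of the parameters compatible with a given $(\mathcal G,\mathcal R)$.

We call $A$ **damped** if $\rho:=\rho(|A|)<1$, where $|A|$ is the entrywise absolute value and $\rho(\cdot)$ is the spectral radius. This is the directed analogue of walk-summability (Malioutov et al., 2006). It does not depend on the units of measurement, and it holds in every acyclic graph, whatever the weights. For non-negative weights it is the usual stability condition $\rho(A)<1$. We use it in the following standard form.

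**Lemma 2.1 (Node weights).** *If $\rho(|A|)<\lambda$, there is a positive vector $v$ with $\sum_k v_k|a_{kj}|\le\lambda v_j$ for all $j$.*

*Proof.* The series $v^T=\mathbf 1^T\sum_{m\ge0}(|A|/\lambda)^m$ converges, and $v^T|A|=\lambda(v-\mathbf 1)^T$. ∎

Proofs not given in the text are in the appendix.

## 3 ROOT CAUSE ANALYSIS VIA LEVERAGE SCORES

### 3.1 Arbitrary Feedback

We first ask what can be achieved without restricting the weights. The obstacle, known from Lacerda et al. (2008), is that the equations along a cycle can be solved for different variables.

**Lemma 3.1 (Cycle reversal).** *Fix a directed cycle of $\mathcal G$. Let $\pi$ send each of its nodes to its predecessor on the cycle and fix all other nodes. There are a graph $\mathcal G'$ and a diffeomorphism from the parameters of $(\mathcal G,\mathcal R)$ to those of $(\mathcal G',\pi(\mathcal R))$ that preserves $(\Sigma,M)$.*

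*Proof.* Divide equation $i$ by $B_{i,\pi(i)}\neq0$ and declare it the equation of $\pi(i)$:
$$B'_{\pi(i),\cdot}=\frac{B_{i,\cdot}}{B_{i,\pi(i)}},\qquad \Delta'_{\pi(i),\cdot}=\frac{\Delta_{i,\cdot}}{B_{i,\pi(i)}},\qquad D'_{\pi(i),\pi(i)}=\frac{D_{ii}}{B_{i,\pi(i)}^2}.$$
The solutions are unchanged. The matrix $B'$ has unit diagonal, and its support depends only on $\mathcal G$ and $\pi$. The inverse map divides equation $\pi(i)$ by $B'_{\pi(i),i}\ne0$ and moves it back. Both maps are smooth. ∎

So a parent of a root cause $r$ cannot be excluded if it lies on a cycle with $r$. The set (1) is larger, since it also contains parents of one root cause that descend from another. To remove these, take $n=1$ and define
$$\mathcal L=\big\{i:\ \big((\Sigma_{SS})^{-1}\mu_S\big)_i\ne0\ \text{ for every }S\ni i\big\}.$$
The choices $S=\{i\}$ and $S=[p]$ are the two tests of Schkoda and Janzing. Using all $S$ is a version of the adjacency criterion of Richardson (1996), applied to an indicator of the anomalous regime.

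**Theorem 3.2 (Shortest list of root causes).** *For every $(\mathcal G,\mathcal R)$ and generic parameters,*
$$\mathcal L=\mathcal R\cup\bigcup_{r\in\mathcal R}\big(\operatorname{pa}(r)\cap\operatorname{de}(r)\big).\tag{2}$$
*Conversely, fix any $n$. If the output of a rule generically contains $\mathcal R$ for every $(\mathcal G,\mathcal R)$, then it generically contains the right side of (2).*

For the chain $1\to2\to3$ with $\mathcal R=\{1,3\}$, the set (1) contains all three nodes, whereas $\mathcal L=\mathcal R$. Going below (2) requires an additional assumption.

### 3.2 Damped Feedback

Perturbations of $\mathcal R$ move the system within the subspace $W(A,\mathcal R)=B^{-1}\mathbb R^{\mathcal R}$. For any subspace $W$ with basis matrix $U$, let
$$P_W=U(U^T\Theta U)^{-1}U^T\Theta$$
be the projection onto $W$ that is orthogonal for the inner product $x^T\Theta y$. We call $\ell_i(W)=(P_W)_{ii}$ the *leverage* of node $i$. It depends only on $W$ and $\Sigma$.

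For $W=W(A,\mathcal R)$, we have
$$P_W=B^{-1}I_{\mathcal R}B.\tag{3}$$
Indeed, the right side is idempotent with range $W$, and multiplying it by $\Theta$ gives the symmetric matrix $B^TD^{-1}I_{\mathcal R}B$.

Leverages are therefore sums of the numbers $B_{ri}(B^{-1})_{ir}$, which form the relative gain array of $B$ (Bristol, 1966). For damped $A$, the matrix $B$ is an H-matrix, and this array is known to be diagonally dominant (see Bru et al., 2015). We prove the quantitative consequence that we need.

**Lemma 3.3 (Leverage gap).** *Let $A$ be damped, $W=W(A,\mathcal R)$ and $\gamma=(1-\rho^2)/(1+\rho^2)$. Then*
$$\ell_i(W)\ge\tfrac{1+\gamma}2\quad\text{for } i\in\mathcal R,\qquad \ell_i(W)\le\tfrac{1-\gamma}2\quad\text{for } i\notin\mathcal R.$$

*Proof.* Let $h$ be row $i$ of $B^{-1}$, so that $h_j=\mathbf 1\{j=i\}+\sum_kh_ka_{kj}$. Take $\lambda\in(\rho,1)$ and $v$ from Lemma 2.1, and set $c=\max_j|h_j|/v_j>0$. For $j\ne i$ we get $|h_j|\le\lambda cv_j$, so the maximum is attained at $i$. Since $a_{ii}=0$,
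$$\sum_r|h_ra_{ri}|\le\lambda c\sum_rv_r|a_{ri}|\le\lambda^2|h_i|.$$
Letting $\lambda\downarrow\rho$ gives $\sum_r|h_ra_{ri}|\le\rho^2|h_i|$. In particular $|h_i-1|\le\rho^2|h_i|$, which forces $h_i\ge1/(1+\rho^2)$.

Put $s_r=1$ for $r\in\mathcal R$ and $s_r=-1$ otherwise. By (3),
$$2\ell_i-1=\big(B^{-1}\operatorname{diag}(s)B\big)_{ii}=s_ih_i-\sum_rs_rh_ra_{ri}.$$
Hence $s_i(2\ell_i-1)\ge(1-\rho^2)h_i\ge\gamma$. ∎

If $\Delta$ has rank $|\mathcal R|$, the columns of $M$ span $W(A,\mathcal R)$, so the leverages can be computed without the graph. We have shown:

> Under damped feedback, a node is a root cause exactly when its leverage exceeds one half.

**Theorem 3.4 (Exact root causes in closed form).** *Let $A$ be damped, on any graph. If $\operatorname{rank}\Delta=|\mathcal R|$, then*
$$\mathcal R=\{i:\ell_i(\operatorname{span}M)>1/2\}.$$
*In particular, a single root cause is the unique node $i$ with*
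$$\mu_i\,(\Theta\mu)_i>\tfrac12\,\mu^T\Theta\mu .$$

Schkoda and Janzing test whether $\mu_i$ and $(\Theta\mu)_i$ are both non-zero. For a single root cause, multiplying these two numbers resolves their shortlist at no extra cost. The product is known in process monitoring as a partial decomposition contribution (see Alcala and Qin, 2011), and Theorem 3.4 gives it a causal guarantee.

**Example 1.** Let $X_1=aX_2+N_1$ and $X_2=cX_1+N_2$ with $0<|ac|<1$ and $\mathcal R=\{1\}$. Both (1) and (2) contain both nodes. The leverages $\ell_1=1/(1-ac)$ and $\ell_2=-ac/(1-ac)$ single out node 1. For $ac<0$, both bounds of Lemma 3.3 hold with equality.

With fewer samples than root causes, $M$ spans only part of $W(A,\mathcal R)$. To recover the rest, we need to know how many damped models share a covariance matrix.

**Lemma 3.5 (Competing models).** *Let $\mathcal H$ be a directed graph with exactly $b$ two-cycles in which any two nodes are adjacent. Consider the map $(A,D)\mapsto\Theta$ on damped matrices $A$ whose graph is a subgraph of $\mathcal H$.*

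*(a) Its differential is surjective everywhere, and its non-empty fibers are smooth manifolds of dimension $b$.*

*(b) If $b=0$, the map is injective.*

Part (b) extends the uniqueness of the Cholesky decomposition from linear orders to all tournaments. Without damping, injectivity fails on every cyclic graph (Drton et al., 2011; see also Boushehrian et al., 2026). For graphs without two-cycles, Améndola et al. (2020) showed that the differential has full rank at $A=0$, and hence generically. We need this at every damped point, because a competitor need not be generic.

Say that a set $S$ *explains* $(\Sigma,M)$ if some damped model $(A',D')$ with at most $b$ two-cycles has covariance $\Sigma$, and all rows of $B'M$ outside $S$ vanish. As Guo et al. (2026) do for acyclic graphs, we look for the smallest explanation.

**Theorem 3.6 (Exact root causes from the fewest samples).**

*(a) Fix any damped $A$ with at most $b$ two-cycles, any $D$ and any $\mathcal R$. If*
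$$n\ge\min(|\mathcal R|,\,b+1),$$
*then for almost every $\Delta$ supported on $\mathcal R$, the set $\mathcal R$ is the unique explaining set of minimum size.*

*(b) Let $k<p$ and $n<\min(k,b+1)$. Then no rule returns $\mathcal R$ generically for all damped models with at most $b$ two-cycles and $|\mathcal R|\le k$.*

*Proof of (a).* Clearly $\mathcal R$ explains the data. Suppose that $S\ne\mathcal R$ with $|S|\le|\mathcal R|$ explains it through $(A',D')$. We claim that
$$W(A,\mathcal R)\not\subseteq W(A',S).\tag{4}$$
Otherwise the two spaces are equal by dimension, and Lemma 3.3 applied to both models gives $S=\mathcal R$.

If $n\ge|\mathcal R|$, almost every $\Delta$ has rank $|\mathcal R|$. The columns of $M$ then span $W(A,\mathcal R)$ and lie in $W(A',S)$, contradicting (4).

Now let $n\ge b+1$, and put $C=B'B^{-1}$. By (4), $C_{ur}\ne0$ for some $u\notin S$ and $r\in\mathcal R$. Row $u$ of $B'M=C\Delta$ vanishes, so
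$$\Delta_{r,\cdot}=-\frac1{C_{ur}}\sum_{r'\in\mathcal R\setminus\{r\}}C_{ur'}\Delta_{r',\cdot}.\tag{5}$$
Extend the graph of $A'$ to a graph $\mathcal H$ by adding one edge for each non-adjacent pair. By Lemma 3.5, the damped models on $\mathcal H$ with covariance $\Sigma$ and $C_{ur}\ne0$ form a manifold of dimension at most $b$.

By (5), $\Delta$ is a smooth function of a point of this manifold and of its other $|\mathcal R|-1$ rows. The domain of this function has dimension at most
$$b+n(|\mathcal R|-1)<n|\mathcal R|,$$
so its image is a null set. There are finitely many choices of $(\mathcal H,u,r)$, which completes the proof. ∎

Longer cycles thus cost no additional samples, however many there are and however they overlap.

Two-cycles need not cost samples either. Call $(A,D)$ *locally identifiable* if it is isolated among the models with the same graph and covariance. Only countably many such models share a given $\Sigma$, and by (5) each excludes a null set of perturbations. Hence one sample also suffices within the class of all damped, locally identifiable models.

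**Example 2 (The role of damping).** The threshold $\rho(|A|)<1$ cannot be raised. Take a directed cycle with weights $\pm1$ whose product is $-1$. Both this model and its reversal have $\rho(|A|)=1$, and the reversal moves a single root cause. By Lemma 3.1 and continuity, any larger threshold admits an open set of ambiguous parameters, for every $n$.

Ordinary stability does not suffice either. Reversing the cycle $1\rightleftarrows2$ turns
$$A=\begin{pmatrix}0&-1&-\frac12\\1&0&\frac12\\-1&0&0\end{pmatrix}\quad\text{into}\quad A'=\begin{pmatrix}0&1&-\frac12\\-1&0&-\frac12\\-1&0&0\end{pmatrix},$$
and turns root cause 1 into root cause 2. Both matrices have characteristic polynomial $z^3+z/2-1/2$. A root with $|z|\ge1$ would satisfy $|z|^3=|1-z|/2\le|z|$. This forces $z=-1$, which is not a root. So both models are stable, and the ambiguity again persists on an open set.

### 3.3 Latent Variables

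Let $(X,L)$ follow the model of Section 2, with only $X$ observed. A *latent path* is a directed path whose inner nodes are all latent. Latent nodes may lie on cycles and confound other variables, as long as they do not confound a root cause with a non-root cause.

**Corollary 3.7 (Exact root causes with latent variables).** *Suppose the full model is damped and all root causes are observed. Suppose also that no latent node has latent paths both to a root cause and to an observed node outside $\mathcal R$. Then Theorem 3.4 holds with the covariance and means of the observed variables.*

## 4 IMPLEMENTATION WITH ERROR CONTROL

We now work with the observed $\tilde X$ and an estimate $\hat\Theta$ from normal data, which we treat as fixed. Choose $\alpha\in(0,1)$ and put
$$\tau=\sqrt{np/\alpha},\qquad \kappa=\max_i\sqrt{\Sigma_{ii}\Theta_{ii}}\ \ge1,\qquad d=D^{-1/2}\Delta .$$
Here $d$ measures the perturbations in noise standard deviations. The following procedure takes $O(p^3+p^2n)$ operations and does not need to know $|\mathcal R|$.

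**Algorithm 1 (Leverage RCA).**

1. Let $\hat U$ contain the left singular vectors of $\hat\Theta^{1/2}\tilde X$ with singular value above $2\tau$.
2. Let $\hat\ell$ be the diagonal of $\hat\Theta^{-1/2}\hat U\hat U^T\hat\Theta^{1/2}$.
3. Return $\{i:\hat\ell_i>1/2\}$.

**Theorem 4.1 (Recovery by leverage).** *Let $A$ be damped and $n\ge|\mathcal R|$. Assume $(1-\varepsilon)\Theta\preceq\hat\Theta\preceq(1+\varepsilon)\Theta$ with $\varepsilon\le\gamma/(16\kappa)$. If the $|\mathcal R|$-th largest singular value of $d$ is at least $12\kappa\tau/\gamma$, then Algorithm 1 returns $\mathcal R$ with probability at least $1-\alpha$.*

For fewer samples than root causes we use a *search rule* with parameters $b$, $\rho_0<1$ and $\varepsilon\ge0$. It accepts $S$ if some model with at most $b$ two-cycles satisfies
$$\rho(|A'|)\le\rho_0,\qquad\|Q'^TQ'-\hat\Theta\|\le\varepsilon,\qquad\|(I-I_S)Q'\tilde X\|_F\le\tau.$$
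It returns a smallest accepted set.

To quantify strength, say that a random perturbation has *spread* $t$ if the entries $d_r$, $r\in\mathcal R$, are independent of each other and of the noise, with densities at most $1/t$. Independent uniform draws from $[t,2t]$ are an example.

**Theorem 4.2 (Recovery by search, and its limit).** *In (a) and (b), let $A$ have at most $b$ two-cycles and $\rho(|A|)\le\rho_0$.*

*(a) Let $n\ge\min(|\mathcal R|,b+1)$. For almost every $\Delta_0$ supported on $\mathcal R$, there are $t_0,\varepsilon_0>0$ with the following property. If $\Delta=t\Delta_0$ with $t\ge t_0$, and $\|\hat\Theta-\Theta\|\le\varepsilon\le\varepsilon_0$, then the search rule returns $\mathcal R$ with probability at least $1-\alpha$.*

*(b) Let $n=1$, $b=0$, $\hat\Theta=\Theta$ and $\varepsilon=0$. For a perturbation of spread $t$, the search rule errs with probability at most*
$$\alpha+2^{p(p+1)/2}\,\frac{8\kappa\tau\sqrt p}{\gamma t}.$$

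*(c) For all large $p$, there is $t=2^{p^2/2-O(p^{3/2})}$ with the following property. Every method that sees $\Sigma$ and one anomalous sample errs with probability at least $1/4$ on some Gaussian model with spread $t$, no two-cycles, $|\mathcal R|\le2$, $\gamma\ge1/2$ and $\kappa\le3\sqrt p$.*

For fixed small $\alpha$ and polynomially bounded $\kappa/\gamma$, parts (b) and (c) match to first order in the exponent. The worst-case spread needed with one sample is $2^{(1/2+o(1))p^2}$, which is essentially the number of tournaments. With two root causes, a second sample brings Theorem 4.1 into play, and its requirement is polynomial.

## 5 CONCLUSION AND LIMITATIONS

With arbitrary feedback, (2) is the best possible shortlist. With damped feedback the root causes themselves are identifiable, and $\min(k,b+1)$ anomalous samples are necessary and sufficient.

Damping is an additional assumption. Theorem 3.2 shows that some assumption is unavoidable, and Example 2 shows that stability cannot replace it. The search rule is exhaustive, and we do not have an efficient version. The lower bound in Theorem 4.2(c) uses dense graphs with very unequal weights and perturbations, so sparse systems may be much easier. We do not treat confounding between root causes and other nodes, and we report no experiments.

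# Supplementary Material

## A DEFERRED PROOFS

### A.1 Proof of Theorem 3.2

Write $\mathcal L^*$ for the right side of (2).

*The inclusion $\mathcal L\subseteq\mathcal L^*$.* Let $i\notin\mathcal L^*$ and $S=\operatorname{an}(i)$. No edge enters $S$, so $B$ is block triangular and $B_{SS}$ is invertible. Moreover, $\Sigma_{SS}=B_{SS}^{-1}D_{SS}B_{SS}^{-T}$ and $\mu_S=B_{SS}^{-1}\Delta_S$. Hence
$$\big((\Sigma_{SS})^{-1}\mu_S\big)_i=\sum_{r\in\mathcal R\cap S}B_{ri}\Delta_r/D_{rr}.$$
A non-zero term requires $r=i$, or $i\to r$ with $r\in\operatorname{an}(i)$. Either case would put $i$ in $\mathcal L^*$. So the sum vanishes and $i\notin\mathcal L$.

*The converse statement.* Suppose a rule generically retains all root causes, and let $i\in\operatorname{pa}(r)\cap\operatorname{de}(r)$ with $r\in\mathcal R$. A shortest path from $r$ to $i$, together with the edge $i\to r$, forms a cycle with $\pi(r)=i$. The rule generically retains $i$ under $(\mathcal G',\pi(\mathcal R))$. The diffeomorphism of Lemma 3.1 preserves both null sets and the input of the rule. So the rule also generically retains $i$ under $(\mathcal G,\mathcal R)$.

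*The inclusion $\mathcal L^*\subseteq\mathcal L$.* For $i\in\mathcal R$ and $S\ni i$, the quantity $((\Sigma_{SS})^{-1}\mu_S)_i$ is a rational function of the parameters. It equals $\Delta_i$ at $A=0$, $D=I$, so it is generically non-zero. Thus $\mathcal L$ generically contains $\mathcal R$ for every $(\mathcal G,\mathcal R)$, and the converse statement applies to it. ∎

### A.2 Proof of Lemma 3.5

Both parts follow from a maximum principle on pairs of nodes.

**Lemma A.1.** *Let $A$ and $A'$ be damped. Suppose that each entry of a matrix $Y$ satisfies at least one of*
$$Y_{ij}=0,\qquad Y_{ij}=(YA)_{ij},\qquad Y_{ij}=(A'^TY)_{ij}.$$
*Then $Y=0$.*

*Proof.* Take weights $v,v'$ for $A,A'$ from Lemma 2.1 with a common $\lambda<1$. Let $c=\max_{i,j}|Y_{ij}|/(v'_iv_j)$. Then
$$|(YA)_{ij}|\le cv_i'\sum_kv_k|a_{kj}|\le\lambda cv_i'v_j,\qquad |(A'^TY)_{ij}|\le cv_j\sum_kv'_k|a'_{ki}|\le\lambda cv_i'v_j.$$
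So $c\le\lambda c$, and $c=0$. ∎

*(a)* Use the entries of $Q$ as coordinates on the domain, which has dimension $p(p+1)/2+b$. A tangent vector is a matrix $E$ with $E_{ij}=0$ whenever $i\ne j$ and $j\to i$ is absent from $\mathcal H$. It lies in the kernel of the differential when $Q^TE+E^TQ=0$, that is, when $EQ^{-1}$ is skew-symmetric. This is the infinitesimal form of the rotations used by Ghassami et al. (2020).

For such $E$, the matrix $Y=D^{-1/2}EQ^{-1}D^{-1/2}$ is skew-symmetric, and $E=D^{1/2}YB$. Let $i\ne j$.

- If $j\to i$ is absent, then $E_{ij}=0$ gives $Y_{ij}=(YA)_{ij}$.
- If $i\to j$ is absent, then $Y_{ji}=(YA)_{ji}$, which by skew-symmetry reads $Y_{ij}=(A^TY)_{ij}$.

By Lemma A.1, $Y=0$ as soon as $Y$ vanishes on the two-cycles, which amounts to $b$ linear conditions. So the kernel has dimension at most $b$, and the differential maps onto the symmetric matrices. The submersion theorem gives the statement on fibers.

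*(b)* Suppose $B^TD^{-1}B=B'^TD'^{-1}B'$, and set $H=D'^{-1}B'B^{-1}$. Then
$$HB=D'^{-1}B',\qquad B'^TH=B^TD^{-1}.$$
Let $Y$ be $H$ with its diagonal set to zero. For $i\ne j$, one of the two edges between $i$ and $j$ is absent from $\mathcal H$.

- If $a_{ij}=a'_{ij}=0$, the first identity gives $H_{ij}=\sum_kH_{ik}a_{kj}$. The term $k=i$ vanishes, so $Y_{ij}=(YA)_{ij}$.
- If $a_{ji}=a'_{ji}=0$, the second identity gives $H_{ij}=\sum_ka'_{ki}H_{kj}$. The term $k=j$ vanishes, so $Y_{ij}=(A'^TY)_{ij}$.

By Lemma A.1, $H$ is diagonal. Comparing diagonals in $HB=D'^{-1}B'$ gives $H=D'^{-1}$. Hence $B=B'$, and $D=B\Sigma B^T=D'$. ∎

### A.3 Proof of Theorem 3.6(b)

We have $n\le b$ and $n\le k-1$. It suffices to treat $p=k+1$, since further nodes can be added as isolated, unperturbed nodes.

For $u\in\{k,k+1\}$, let $\mathcal R_u=[p]\setminus\{u\}$. Let $\mathcal G_u$ have the two-cycles $u\rightleftarrows j$ for $j=1,\dots,n$, and one edge between every other pair of nodes.

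Consider the map $(A,D,\Delta)\mapsto(\Sigma,M)$ for $(\mathcal G_u,\mathcal R_u)$, allowing free entries to be zero. At $A=0$, $D=I$ and $\Delta_0=(e_1,\dots,e_n)$, its differential is
$$\dot\Sigma=\dot A+\dot A^T+\dot D,\qquad \dot M=\dot A\Delta_0+\dot\Delta.$$
This linear map is bijective. Row $u$ of $\dot M$ prescribes $\dot a_{u1},\dots,\dot a_{un}$. One free coefficient then remains for each pair of nodes, and $\dot\Sigma$ prescribes these coefficients and $\dot D$. Finally, the other rows of $\dot M$ prescribe $\dot\Delta$.

By the inverse function theorem, for both values of $u$, an open set of damped parameters maps diffeomorphically onto one common neighborhood of $(I,\Delta_0)$. Parameters with a vanishing free entry form a null set. A generically correct rule would therefore return both $\mathcal R_k$ and $\mathcal R_{k+1}$ at almost every point of that neighborhood, which is impossible. Multiplying all perturbations by a large constant preserves the ambiguity. ∎

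### A.4 Proof of Corollary 3.7

We eliminate $L$ as in Schkoda and Janzing (2026, Lemma 3.3). With $\Gamma=A_{XL}(I-A_{LL})^{-1}$ and $C=A_{XX}+\Gamma A_{LX}$,
$$X=CX+N_X+\Gamma N_L.$$
The anomalous equations have the additional term $\Delta_X$.

Damping survives this step, in line with the classical behavior of Schur complements (Carlson and Markham, 1979). Lemma 2.1 applied to $A^T$ gives $u>0$ with $|A|u<u$. The latent rows give $(I-|A_{LL}|)^{-1}|A_{LX}|u_X\le u_L$. By the Neumann series,
$$|C|u_X\le|A_{XX}|u_X+|A_{XL}|u_L<u_X.$$
Thus $\sum_{j\ne i}|C_{ij}|u_j<(1-|C_{ii}|)u_i\le(1-C_{ii})u_i$. Solving equation $i$ for $X_i$ therefore yields a matrix $\bar A$ with zero diagonal and $|\bar A|u_X<u_X$. So $\bar A$ is damped. The rows of the perturbation are only rescaled.

An entry $\Gamma_{il}$ can be non-zero only if there is a latent path from $l$ to $i$. By assumption, the new noise covariance is therefore block diagonal with respect to $\mathcal R$ and its complement. It commutes with $I_{\mathcal R}$, which is all that (3) requires. Lemma 3.3 and Theorem 3.4 follow as before. ∎

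### A.5 Proof of Theorem 4.1

Write $Q\tilde X=d+Z$. Since $\mathbb E\|Z\|_F^2=np$, the event $\mathcal E=\{\|Z\|_F\le\tau\}$ has probability at least $1-\alpha$ by Markov's inequality. We work on $\mathcal E$.

Row $i$ of $Q^{-1}$ has norm $\sqrt{\Sigma_{ii}}$, and column $i$ of $Q$ has norm $\sqrt{\Theta_{ii}}$. Hence every matrix $E$ satisfies
$$|(Q^{-1}EQ)_{ii}|\le\kappa\|E\|.\tag{6}$$
We also use the standard identity $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|$ for orthogonal projections of equal rank.

Let $F=(Q^{-T}\hat\Theta Q^{-1})^{1/2}$. Then $\|F-I\|\le\varepsilon\le1/16$, and $\hat\Theta^{1/2}=OFQ$ for an orthogonal $O$. The matrix $Fd$ has rank $|\mathcal R|$, and $\|FZ\|\le2\tau$. By Weyl's inequality, exactly $|\mathcal R|$ singular values of $F(d+Z)$ exceed $2\tau$. Each of them is at least
$$\tfrac{15}{16}\cdot12\kappa\tau/\gamma-2\tau\ge9\kappa\tau/\gamma.$$
Let $U$, $\Lambda$ and $V$ hold the corresponding left singular vectors, singular values and right singular vectors, and put $\Pi=UU^T$. Then
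$$\hat\ell_i=(Q^{-1}F^{-1}\Pi FQ)_{ii},\qquad \ell_i=(Q^{-1}I_{\mathcal R}Q)_{ii}.$$

Let $\Pi_1$ be the orthogonal projection onto $F\mathbb R^{\mathcal R}$. We bound three differences.

- From $(I-\Pi_1)U=(I-\Pi_1)FZV\Lambda^{-1}$, we get $\|\Pi-\Pi_1\|\le2\gamma/(9\kappa)$.
- Every unit vector $x\in\mathbb R^{\mathcal R}$ is within $\varepsilon$ of $Fx$, so $\|\Pi_1-I_{\mathcal R}\|\le\varepsilon$.
- Since $F^{-1}\Pi F-\Pi=F^{-1}\big(\Pi(F-I)-(F-I)\Pi\big)$, its norm is at most $2\varepsilon/(1-\varepsilon)$.

By (6),
$$|\hat\ell_i-\ell_i|\le\big(\tfrac29+\tfrac1{16}+\tfrac2{15}\big)\gamma<\tfrac\gamma2 .$$
Lemma 3.3 completes the proof. ∎

### A.6 Proof of Theorem 4.2(a) and (b)

On $\mathcal E$, the true model shows that $\mathcal R$ is accepted. It remains to exclude sets $S\ne\mathcal R$ with $|S|\le|\mathcal R|$.

*(a)* Take $\Delta_0$ outside the null set of Theorem 3.6(a). Suppose no choice of $t_0,\varepsilon_0$ excludes all these sets throughout $\mathcal E$. Then there are $t_m\to\infty$, $\varepsilon_m\to0$ and noise values in $\mathcal E$ for which one fixed such $S$ is accepted, through matrices $Q'_m$.

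Since $Q_m'^TQ'_m\to\Theta$, a subsequence converges to some $Q'$ with $Q'^TQ'=\Theta$. The eigenvalues of $B'_m$ have modulus at most 2, so
$$|\det Q'_m|\le2^p\prod_i(Q'_m)_{ii}.$$
Hence $Q'$ has positive diagonal and defines a model $(A',D')$ with $A'_m\to A'$. This limit has $\rho(|A'|)\le\rho_0$ and at most $b$ two-cycles.

Dividing the acceptance inequality by $t_m$ and passing to the limit gives $(I-I_S)Q'B^{-1}\Delta_0=0$. So $S$ explains $(\Sigma,B^{-1}\Delta_0)$, a contradiction.

*(b)* Every graph without two-cycles is contained in a tournament. By Lemma 3.5(b), there are at most $2^{p(p-1)/2}$ competing models, and so at most $2^{p(p+1)/2}$ pairs of a model and a set $S$. Fix one pair, and let $\Pi'$ be the orthogonal projection onto $V'=QW(A',S)$.

We claim that $\|(I-\Pi')I_{\mathcal R}\|\ge\gamma/(2\kappa)$. If $|S|<|\mathcal R|$, this norm equals 1 by dimension. Otherwise, choose $i\in\mathcal R\setminus S$. Lemma 3.3 for both models gives
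$$\big(Q^{-1}(I_{\mathcal R}-\Pi')Q\big)_{ii}=\ell_i(W(A,\mathcal R))-\ell_i(W(A',S))\ge\gamma/2,$$
and (6) proves the claim.

Consequently, there are a unit vector $y\perp V'$ and $r\in\mathcal R$ with $|y_r|\ge\gamma/(2\kappa\sqrt p)$. The matrix $Q'Q^{-1}$ is orthogonal and maps $V'$ onto $\mathbb R^S$. Acceptance therefore means $\operatorname{dist}(d+Z,V')\le\tau$, which on $\mathcal E$ implies $|y^Td|\le2\tau$. Conditioning on all entries of $d$ except $d_r$ gives
$$\mathbb P\big(|y^Td|\le2\tau\big)\le\frac{4\tau}{t|y_r|}\le\frac{8\kappa\tau\sqrt p}{\gamma t}.$$
A union bound finishes the proof. ∎

### A.7 Proof of Theorem 4.2(c)

We construct one model with root causes $\{1,2\}$ and many models with root cause $\{1\}$. All have the same covariance, and the latter together imitate the former.

*The first model.* Besides nodes 1 and 2, take $g=\lceil\sqrt p\rceil$ hubs $h_1,\dots,h_g$. Split the remaining nodes, called leaves, as evenly as possible into groups $J_1,\dots,J_g$. Let $A_0$ have weight one on the edges $1\to h_a$, $2\to h_a$ and $h_a\to l$ for $l\in J_a$, and no other edges.

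Call $l\to m$ a *weak edge* if $l\in J_a$ and $m\in J_c$ with $a<c$. The number of weak edges is $q=p^2/2-O(p^{3/2})$. Assign them the distinct values $w_{lm}\in\{2^0,\dots,2^{q-1}\}$, and set $t=2^q$.

For $\eta>0$, let $A_\eta=A_0+\eta\dot A$, where $\dot A_{ml}=-w_{lm}$ for each weak edge and $\dot A$ vanishes elsewhere. This model is acyclic. We give it standard Gaussian noise, so $Q_\eta=I-A_\eta$.

*The competitors.* For a set $\Phi$ of weak edges, let $T_\Phi$ be a tournament containing:

- the edges of $A_0$, and the edge $2\to1$;
- the edges $1\to l$ and $l\to2$ for every leaf $l$;
- for $l\in J_a$, the edge $l\to h_c$ if $a<c$, and the edge $h_c\to l$ otherwise;
- the weak edges outside $\Phi$, and the reversals of those in $\Phi$.

The remaining pairs are oriented arbitrarily.

By Lemma 3.5(a) and the inverse function theorem, for small $\eta$ there is a smooth curve $Q_\Phi(\eta)$ of damped models on $T_\Phi$ with $Q_\Phi(0)=Q_0$ and $Q_\Phi^TQ_\Phi=Q_\eta^TQ_\eta$. The matrix $O_\Phi=Q_\Phi Q_\eta^{-1}$ is orthogonal, so $O_\Phi=I+\eta K+O(\eta^2)$ with $K$ skew-symmetric.

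At $\eta=0$ we have $\rho=0$, $\Sigma_{ii}\le4$ and $\Theta_{ii}\le p$. Hence all these models have $\gamma\ge1/2$ and $\kappa\le3\sqrt p$ for small $\eta$.

*The first row of $K$.* If $i\to j$ lies in $T_\Phi$, then entry $(i,j)$ of $Q_\Phi=O_\Phi Q_\eta$ is identically zero. Differentiating at $\eta=0$ gives
$$K_{ij}=\sum_{x\in\operatorname{ch}_0(j)}K_{ix}+\dot A_{ij}\qquad\text{for } i\to j\text{ in }T_\Phi,\tag{7}$$
where $\operatorname{ch}_0$ denotes children under $A_0$. Leaves have no such children. We apply (7) and skew-symmetry in the following order.

1. For a weak edge $l\to m$, we get $K_{lm}=w_{lm}$ if it lies in $\Phi$, and $K_{lm}=0$ otherwise.
2. For $l\in J_a$, we get $K_{l,h_c}=\sum_{m\in J_c}K_{lm}$ if $a<c$, and $K_{l,h_c}=0$ otherwise.
3. So $K_{l2}=\sum_cK_{l,h_c}$ is the total value of the edges in $\Phi$ that leave $l$.
4. Next, $K_{2,h_a}=\sum_{l\in J_a}K_{2l}$ and $K_{21}=\sum_aK_{2,h_a}$. Hence $K_{12}=\sum_lK_{l2}=w(\Phi)$, the total value of $\Phi$.
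5. Finally, $K_{1l}=0$ for all leaves, and $K_{1,h_a}=\sum_{l\in J_a}K_{1l}=0$.

Therefore
$$O_\Phi^Te_1=e_1+\eta\,w(\Phi)\,e_2+O(\eta^2),$$
and $\Phi\mapsto w(\Phi)$ is a bijection onto $\{0,\dots,t-1\}$.

*Indistinguishability.* Let $U$ and $V$ be independent and uniform on $[0,t)$, and put $\delta=1/\eta+U$. In the first model, take $d=\delta e_1+Ve_2$. In competitor $\Phi$, take Gaussian noise and standardized perturbation $\delta e_1$. All these perturbations have spread $t$.

Given the perturbation, $Q_\eta\tilde X$ is Gaussian with identity covariance in every model. Its mean is $\delta e_1+Ve_2$ in the first model. In competitor $\Phi$, its mean is
$$\delta O_\Phi^Te_1=\delta e_1+w(\Phi)e_2+O(\eta),$$
uniformly in $U$ and $\Phi$ for fixed $p$.

Choose $\Phi$ by $w(\Phi)=\lfloor V\rfloor$, so that $\Phi$ is uniform and independent of $U$. The two means then differ by at most $1+O(\eta)$. Gaussians with identity covariance whose means are at distance $s$ have total variation distance at most $s/\sqrt{2\pi}$. By convexity, the first model is within total variation distance $1/2$ of the uniform mixture of the competitors, once $\eta$ is small.

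The correct answer is $\{1,2\}$ in the first model and $\{1\}$ in every competitor. For any method, the error probability in the first model and the average error probability over the competitors therefore sum to at least $1/2$. So the method errs with probability at least $1/4$ in one of these models. ∎
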